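\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\e}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Neural-Operator Backstepping for a Hyperbolic PIDE with Recycle and Delay: One Kernel Equation and One Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qi, Zhang and Krstic proved that backstepping output feedback stabilizes a first-order hyperbolic PIDE with recycle and sensor delays even when DeepONets supply the controller and observer gains. We give a short, self-contained proof. Laid end to end, the plant and its two delay lines form one delay-free PIDE, which a Volterra transformation turns into pure transport. The adjoint of the observer error system, once reflected, is a state-feedback loop of the same kind. One kernel equation therefore produces all five gains, and one estimate along characteristics gives the state-feedback, observer and output-feedback theorems. The proof uses no Lyapunov functional and no observer transformation. It requires only continuous coefficients and $L^2$-accurate gains, and it yields an explicit accuracy threshold and decay rate.
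\end{abstract}

\section{Introduction}

In \cite{QZK}, Qi, Zhang and Krstic study a hyperbolic partial integro-differential equation (PIDE) with delays in the state and in the measurement. Their main result \cite[Theorem 8]{QZK} says that the plant, observer and controller form an exponentially stable loop whenever the five backstepping gains are approximated accurately enough, for instance by DeepONets.

Their proof involves seven direct and six inverse kernels, with the well-posedness of the kernel equations taken from \cite{QDK}. It ends with a Lyapunov functional made of six weighted integrals and eleven adjustable parameters. Here we prove the same theorem, for the same controller and observer, from one kernel equation and one estimate, each used twice.

\subsection{Backstepping and robustness of hyperbolic systems}

The transformation and kernel equation that we use are those of Krstic and Smyshlyaev \cite{KS} for a delay-free PIDE. That paper also treats delays as transport equations. The exact design for the plant with recycle is due to Qi, Dubljevic and Kong \cite{QDK}, and concurrent input and state delays are treated in \cite{ZQ}. The relation between first-order hyperbolic equations and delay equations is developed in \cite{KK}.

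Duality between observation and control is classical \cite{DR}. For parabolic equations, a change of variables is used in \cite{SK} to obtain observer kernels from control kernels. It is also known that small perturbations of finite-time stable hyperbolic systems are exponentially stable \cite{KL}, at a rate logarithmic in the size of the perturbation \cite{GPR}. That principle underlies our estimate.

\subsection{Learned gains in PDE control}

DeepONets \cite{Lu} were brought into backstepping in \cite{BSK,KBS}. Like \cite{QZK}, we keep the exact kernel in the transformation, so that the error in the control gain enters only at the boundary. Vazquez and Krstic \cite{VK} develop this ``gain-only'' approach systematically. Their Theorem 3, proved with a Lyapunov functional, gives any prescribed decay rate for the delay-free PIDE under state feedback. Our Theorem \ref{th:state} is a version of it with discontinuous coefficients and a boundary input. In place of a Lyapunov functional we bound the transport target system by its recent boundary values, as Krstic \cite{K26} does for nonlinear plants.

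\subsection{Results, contributions, and organization}

The main contribution is a pair of reductions.
\begin{itemize}
\item The delay-compensating controller of \cite{QDK,QZK} is the delay-free controller of \cite{KS} on a longer interval. The delay lines need no kernels or estimates of their own.
\item With approximate gains as well as exact ones, the observer error system is adjoint to a state-feedback loop in the same class. Its stability follows from the state-feedback estimate by one integration by parts.
\end{itemize}
The argument has two further benefits.
\begin{itemize}
\item Kernels are differentiated only along characteristics, so the coefficients need not be $C^1$ and the initial data may be arbitrary in $L^2$.
\item Gains of accuracy $\varepsilon$ give the decay rate $(1+\tau)^{-1}\ln(\varepsilon^*/\varepsilon)$, where $\tau$ is the recycle delay and $\varepsilon^*$ is explicit. This rate is optimal to leading order.
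\end{itemize}
Apart from textbook analysis, the only result we quote is the universal approximation theorem, and it serves only to show that accurate DeepONets exist. We do not reprove the Lipschitz and network-size estimates of \cite{QZK}, which the stability theorems do not need.

Section \ref{sec:design} reduces the design to one kernel equation. Section \ref{sec:stab} proves the approximation and stability results, ending with the main one, Theorem \ref{th:output}. Section \ref{sec:example} gives an example, and the appendix shows that the closed loop is well posed.

\medskip\noindent\textbf{Notation:}
We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the $L^2$ norm and inner product in space, $X(t)$ for $X(\cdot,t)$, and $\Delta_a=\{(s,q):0\le s\le q\le a\}$. A kernel $\gamma$ on $\Delta_a$ defines the operator
\[
(V_\gamma X)(s)=\int_s^a\gamma(s,q)X(q)\,dq .
\]
The derivative in the direction $(1,1)$ is $D$. Thus $DX=X_t+X_s$ for a state and $D\gamma=\gamma_s+\gamma_q$ for a kernel. Equations are understood in integrated form along characteristics: every characteristic for kernels, and almost every one for states. Suppose $Z$ is absolutely continuous on almost every characteristic, and $DZ$ and the initial and inflow data are integrable. Integration along characteristics and Fubini's theorem then give, in integrated form,
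\begin{equation}\label{eq:green}
\frac{d}{dt}\int_0^a Z(s,t)\,ds=\int_0^a DZ(s,t)\,ds+Z(0,t)-Z(a,t).
\end{equation}

\section{Backstepping Design on a Single Interval}\label{sec:design}

The plant has recycle delay $\tau$ and sensor delay $h$. With $\eta=\tau-h$ and the delays written as transport equations, it reads, for $0<s<1$,
\begin{equation}\label{eq:plant}
\begin{aligned}
x_t&=-x_s+\int_s^1f(s,q)x(q,t)\,dq+c(s)u(0,t), & x(0,t)&=U(t),\\
hv_t&=v_s, & v(1,t)&=x(1,t),\\
\eta u_t&=u_s, & u(1,t)&=v(0,t).
\end{aligned}
\end{equation}
The measurement is $v(0,t)=x(1,t-h)$, and the recycled signal is $u(0,t)=x(1,t-\tau)$.

\begin{assump}\label{ass}
$0<h<\tau$, $f\in C(\Delta_1)$, $c\in C[0,1]$ and $c(1)=0$.
\end{assump}

Put $m=1+h$ and $\ell=1+\tau$. Extend $f$ by zero for $q>1$ and $c$ by zero for $s>1$. Join the three states into one function on $(0,\ell)$:
\begin{equation}\label{eq:join}
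X(r,t)=x(r,t),\qquad X(m-hr,t)=v(r,t),\qquad X(\ell-\eta r,t)=u(r,t),\qquad 0<r<1 .
\end{equation}
Then
\begin{equation}\label{eq:norm}
\|X\|^2=\|x\|^2+h\|v\|^2+\eta\|u\|^2 .
\end{equation}
The boundary conditions for $v$ and $u$ say that $X$ has no jump at $s=1$ or $s=m$. Hence \eqref{eq:plant} is the delay-free equation
\begin{equation}\label{eq:X}
DX=V_fX+c(s)X(\ell,t),\qquad X(0,t)=U(t).
\end{equation}

\subsection{The kernel equation and the state-feedback gains}

On an interval of any length $a$, the kernel equation of \cite{KS} is
\begin{equation}\label{eq:kernel}
D\kappa(s,q)=f(s,q)-\int_s^q\kappa(s,r)f(r,q)\,dr,\qquad
\kappa(s,a)=\int_s^a\kappa(s,r)c(r)\,dr-c(s).
\end{equation}

\begin{lemma}\label{lem:kernel}
Let $f$ and $c$ be any bounded Borel functions on $\Delta_a$ and $[0,a]$, and let $\lambda>2(\|c\|_\infty+a\|f\|_\infty)$. Then \eqref{eq:kernel} has a unique bounded Borel solution $\kappa=\kappa[a,f,c]$, and $|\kappa(s,q)|\le\lambda\e^{\lambda(q-s)}$. On $L^2(0,a)$, the operator $I-V_\kappa$ is invertible, and both it and its inverse have norm at most $\e^{2\lambda a}$.
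\end{lemma}

\begin{proof}
With $\sigma=s+a-q$, the integrated form of \eqref{eq:kernel} is
\begin{equation}\label{eq:fixed}
\begin{aligned}
\kappa(s,q)={}&\int_\sigma^a\kappa(\sigma,r)c(r)\,dr-c(\sigma)\\
&+\int_0^{a-q}\Big[\int_{s+\theta}^{q+\theta}\kappa(s+\theta,r)f(r,q+\theta)\,dr-f(s+\theta,q+\theta)\Big]d\theta .
\end{aligned}
\end{equation}
Each $r$-integral starts on the diagonal and has length $q-s$. In the norm $\sup\e^{-\lambda(q-s)}|\kappa(s,q)|$, the right side therefore has Lipschitz constant at most $(\|c\|_\infty+a\|f\|_\infty)/\lambda\le1/2$. Its value at $\kappa=0$ has norm at most $\lambda/2$. So there is a unique fixed point, of norm at most $\lambda$.

By induction, the kernel of $V_\kappa^n$ is bounded by $\lambda^n\xi^{n-1}\e^{\lambda\xi}/(n-1)!$, where $\xi=q-s$. Young's inequality gives
\[
\sum_{n\ge0}\|V_\kappa^n\|\le1+\int_0^a\lambda\e^{2\lambda\xi}\,d\xi\le\e^{2\lambda a},
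\]
which bounds both $I-V_\kappa$ and its Neumann inverse.
\end{proof}

The control kernels of \cite{QZK} are defined by
\begin{equation}\label{eq:KLJ}
\begin{gathered}
DK=f-\int_s^qK(s,r)f(r,q)\,dr\ \text{ on }\Delta_1,\qquad K(s,1)=L(s+h),\qquad L(\sigma)=J(\sigma+\eta),\\
J(\sigma)=\int_\sigma^1K(\sigma,r)c(r)\,dr-c(\sigma)\ \ (\sigma<1),\qquad J(\sigma)=0\ \ (\sigma\ge1).
\end{gathered}
\end{equation}
This system is \eqref{eq:kernel} with $a=\ell$. Indeed, for $q>1$ equation \eqref{eq:kernel} says $D\kappa=0$, so $\kappa$ has the form
\begin{equation}\label{eq:dict}
\kappa(s,q)=K(s,q)\ \ (q\le1),\qquad \kappa(s,q)=J(s+\ell-q)\ \ (q\ge1).
\end{equation}
The two expressions agree at $q=1$ exactly when $K(s,1)=J(s+\tau)=L(s+h)$, and the boundary condition at $q=\ell$ is the formula for $J$. Thus \eqref{eq:KLJ} has a unique bounded solution, given by $\kappa=\kappa[\ell,f,c]$. The three control gains are the three pieces of $k=\kappa(0,\cdot)$:
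\begin{equation}\label{eq:k}
k(r)=K(0,r),\qquad k(m-hr)=L(hr),\qquad k(\ell-\eta r)=J(\eta r),\qquad 0<r<1 .
\end{equation}

\subsection{The observer gains and the output feedback}

The observer gains of \cite{QZK} are $Q_1(r)=-N(r,0)/h$ and $Q_2(r)=-N(1,1-r)$, where $F$ on $\Delta_1$ and $N$ on $[0,1]^2$ solve
\begin{equation}\label{eq:FN}
\begin{aligned}
DF&=\int_s^qf(s,r)F(r,q)\,dr-f, & F(0,q)&=0,\\
hN_s-N_q&=h\int_s^1f(s,r)N(r,q)\,dr, & N(0,q)&=0,\quad N(s,1)=hF(s,1).
\end{aligned}
\end{equation}
(In \cite{QZK}, $N$ is called $M$ for $q\le s$ and $P$ for $q\ge s$, the two being matched on the diagonal, and $N(1,1-r)$ is called $R(r)$.)

This system too is an instance of \eqref{eq:kernel}. On $\Delta_m$ put
\[
f^*(s,q)=f(m-q,m-s),\qquad \kappa^*=\kappa[m,f^*,0],\qquad G(s,q)=\kappa^*(m-q,m-s).
\]
In terms of $G$, equation \eqref{eq:kernel} for $\kappa^*$ reads
\[
DG=\int_s^qf(s,r)G(r,q)\,dr-f,\qquad G(0,q)=0 .
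\]
For $s\le1$ this is \eqref{eq:FN}, with $F=G|_{\Delta_1}$ and $N(s,q)=hG(s,m-hq)$. For $s>1$ it only says $DG=0$, whence $G(m-hr,m)=G(1,1+hr)=N(1,1-r)/h$. Thus \eqref{eq:FN} has a unique bounded solution, and the two observer gains are the two pieces of $Q=-G(\cdot,m)$:
\begin{equation}\label{eq:Q}
Q(r)=Q_1(r),\qquad Q(m-hr)=Q_2(r)/h,\qquad 0<r<1 .
\end{equation}
By the definition of $G$, the function $Q$ is a reflected control gain:
\begin{equation}\label{eq:dual}
-Q(m-q)=\kappa^*(0,q).
\end{equation}

Given approximations $\hat K,\hat L,\hat J,\hat Q_1,\hat Q_2$, the observer and controller of \cite{QZK} are
\begin{equation}\label{eq:obs}
\begin{aligned}
\hat x_t&=-\hat x_s+\int_s^1f(s,q)\hat x(q,t)\,dq+c(s)\hat u(0,t)+\hat Q_1(s)\nu(t), & \hat x(0,t)&=U(t),\\
h\hat v_t&=\hat v_s+\hat Q_2(s)\nu(t), & \hat v(1,t)&=\hat x(1,t),\\
\eta\hat u_t&=\hat u_s, & \hat u(1,t)&=v(0,t),
\end{aligned}
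\end{equation}
where $\nu(t)=v(0,t)-\hat v(0,t)$, and
\begin{equation}\label{eq:U}
U(t)=\int_0^1\big[\hat K(0,r)\hat x(r,t)+h\hat L(hr)\hat v(r,t)+\eta\hat J(\eta r)\hat u(r,t)\big]dr .
\end{equation}
Form $\hat X$, $\hat k$ and $\hat Q$ as in \eqref{eq:join}, \eqref{eq:k} and \eqref{eq:Q}, and let $E=X-\hat X$. Then \eqref{eq:U} is $U=\ip{\hat k}{X-E}$. Subtracting \eqref{eq:obs} from \eqref{eq:plant} gives
\begin{align}
DE&=0, & E(m^+,t)&=0, && m<s<\ell,\label{eq:Etail}\\
DE&=V_fE-\hat Q(s)E(m^-,t)+c(s)E(\ell,t), & E(0,t)&=0, && 0<s<m.\label{eq:E}
\end{align}
Applying Lemma \ref{lem:wp} of the appendix to \eqref{eq:Etail}, \eqref{eq:E} and \eqref{eq:X} in turn shows that the closed loop has a unique solution for all $L^2$ gains and initial data.

\section{Stability under DeepONet Gains}\label{sec:stab}

We use the universal approximation theorem in the following form.

\begin{theorem}[{\cite{CC}; \cite[Theorem 2.1]{Deng}}]\label{th:uat}
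Let $A$ and $B$ be compact subsets of Euclidean spaces, let $\mathcal U\subset C(A;\mathbb R^n)$ be compact, and let $\mathcal G:\mathcal U\to C(B)$ be continuous. For every $\varepsilon>0$ there are points $a_1,\dots,a_j\in A$ and finitely many neural networks $b_i$, $t_i$ such that
\[
\Big|\mathcal G(w)(y)-\sum_i b_i\big(w(a_1),\dots,w(a_j)\big)\,t_i(y)\Big|\le\varepsilon
\qquad\text{for all }w\in\mathcal U,\ y\in B .
\]
The sum is called a DeepONet.
\end{theorem}

\begin{definition}\label{def:acc}
The gains have \emph{accuracy $\varepsilon$} if each of $\hat K(0,r)$, $\hat L(hr)$, $\hat J(\eta r)$, $\hat Q_1(r)$, $\hat Q_2(r)$ is within $\varepsilon$ of its exact counterpart in $L^2(0,1)$.
\end{definition}

Uniform errors of at most $\varepsilon$, as assumed in \cite{QZK}, give accuracy $\varepsilon$. For the plant \eqref{eq:plant} we fix
\begin{equation}\label{eq:const}
\lambda=1+2(\|c\|_\infty+\ell\|f\|_\infty),\qquad \mu=\e^{2\lambda\ell},\qquad
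\varepsilon^*=\frac{\min\{1,\sqrt h\}}{2\ell\mu}.
\end{equation}
Accuracy $\varepsilon$ implies $\|\hat k-k\|\le\varepsilon\sqrt\ell$ and $\|\hat Q-Q\|\le\varepsilon\sqrt{m/h}$. So if $\alpha\ge0$ and $\varepsilon\le\varepsilon^*\e^{-\alpha\ell}$, then
\begin{equation}\label{eq:small}
2\mu\sqrt\ell\,\e^{\alpha\ell}\|\hat k-k\|\le1,\qquad 2\mu\sqrt m\,\e^{\alpha m}\|\hat Q-Q\|\le1 .
\end{equation}

\subsection{Approximation of the gains by DeepONets}

\begin{theorem}\label{th:approx}
Let $\mathcal P\subset\mathbb R^2\times C(\Delta_1)\times C[0,1]$ be a compact set of parameters $\pi=(\tau,h,f,c)$ satisfying Assumption \ref{ass}, with $\tau\le\bar\tau$. For every $\varepsilon>0$ there are DeepONets that approximate $K$ on $\Delta_1$, $L$ and $J$ on $[0,1+\bar\tau]$, and $Q_1$ and $Q_2$ on $[0,1]$, with uniform error at most $\varepsilon$ for all $\pi\in\mathcal P$.
\end{theorem}

\begin{proof}
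One value of $\lambda$ in Lemma \ref{lem:kernel} serves all of $\mathcal P$. The iterates of \eqref{eq:fixed} starting from zero therefore converge to $\kappa$, or to $\kappa^*$, uniformly in $(s,q,\pi)$. Each iterate is jointly continuous in $(s,q,\pi)$, by induction and dominated convergence. Indeed, the extended $c$ is continuous, and $f$ and $f^*$ can jump only on the lines $q=1$ and $s=h$ respectively, which affects a single value of $\theta$ or $r$ in each integral.

Hence $\kappa$ and $\kappa^*$ are uniformly continuous in $(s,q,\pi)$. By \eqref{eq:dict}, \eqref{eq:Q} and \eqref{eq:dual}, the five functions are continuous and depend continuously on $\pi$ in the supremum norm. Apply Theorem \ref{th:uat}, viewing $\pi$ as the function $(\tau,h,f(s,q),c(s))$ on $\Delta_1$.
\end{proof}

\subsection{State feedback under approximate gains}

We state the estimate for general $a$, $f$ and $c$, because it will also be applied to the reflected plant.

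\begin{theorem}\label{th:state}
Let $a,f,c,\lambda,\kappa$ be as in Lemma \ref{lem:kernel}, let $k=\kappa(0,\cdot)$, and let $\mu\ge\e^{2\lambda a}$. Suppose that $\alpha\ge0$ and $2\mu\sqrt a\,\e^{\alpha a}\|\hat k-k\|\le1$. If
\[
DX=V_fX+c(s)X(a,t),\qquad X(0,t)=\ip{\hat k}{X(t)}+d(t),\qquad |d(t)|\le\delta\e^{-\alpha t},
\]
then
\[
\|X(t)\|\le2\mu\,\e^{\alpha(a-t)}\big(\mu\|X(0)\|+\sqrt a\,\delta\big),\qquad t\ge0 .
\]
\end{theorem}

\begin{proof}
Let $z=X-V_\kappa X$. Along a characteristic $s=t+s_0$, apply \eqref{eq:green} in the variable $q$ to $Z(q,t)=\kappa(s,q)X(q,t)\mathbf 1_{q>s}$. The indicator is constant on characteristics, so by \eqref{eq:kernel},
\begin{align*}
D(V_\kappa X)&=V_{D\kappa}X+V_\kappa DX-\kappa(s,a)X(a,t)\\
&=(V_f-V_\kappa V_f)X+V_\kappa\big(V_fX+cX(a,t)\big)-(V_\kappa c-c)X(a,t)=DX .
\end{align*}
Thus $z$ is constant along characteristics, and $z(0,t)=\ip{\hat k-k}{X(t)}+d(t)$.

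Fix $T$, and let $S=\max_{0\le t\le T}\e^{\alpha t}\|X(t)\|$. For $t\le T$ and almost every $s<\min\{t,a\}$,
\[
|z(s,t)|=|z(0,t-s)|\le\e^{\alpha(a-t)}\big(\|\hat k-k\|S+\delta\big).
\]
For $t<s<a$ we have $z(s,t)=z(s-t,0)$, and this case occurs only when $\e^{\alpha(a-t)}\ge1$. By Lemma~\ref{lem:kernel},
\[
\|X(t)\|\le\mu\|z(t)\|\le\mu\,\e^{\alpha(a-t)}\big(\mu\|X(0)\|+\sqrt a\,\delta+\sqrt a\,\|\hat k-k\|S\big).
\]
Hence $S\le\mu\e^{\alpha a}(\mu\|X(0)\|+\sqrt a\,\delta)+S/2$. Since $T$ is arbitrary, the claim follows.
\end{proof}

With $a=\ell$ and $d=0$, in view of \eqref{eq:norm} and \eqref{eq:small}, this proves the state-feedback result \cite[Theorem 6]{QZK}.

\subsection{The observer error under approximate gains}

The next theorem contains \cite[Theorem 7]{QZK}.

\begin{theorem}\label{th:obs}
Let Assumption \ref{ass} hold, let $\alpha\ge0$, and let the observer gains have accuracy $\varepsilon\le\varepsilon^*\e^{-\alpha\ell}$. Then, whatever the input $U$,
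\[
\|E(t)\|\le C\,\e^{\alpha(\ell-t)}\|E(0)\|,\qquad C=1+2\mu^2\big(1+\sqrt\eta\,\|c\|\big).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:Etail}, the part of $E(t)$ on $(m,\ell)$ has norm at most $\|E(0)\|$ and vanishes for $t\ge\eta$. This accounts for the term $1$ in $C$. The outflow $g(t)=E(\ell,t)$ equals $E(\ell-t,0)$ for $t<\eta$ and is zero afterwards, so $\int_0^\infty|g|\le\sqrt\eta\,\|E(0)\|$.

Now fix $t$ and work on $(0,m)$. Let $\varphi$ be the solution, given by Lemma \ref{lem:wp}, of the state-feedback loop
\[
D\varphi=V_{f^*}\varphi,\qquad \varphi(0,\theta)=\ip{-\hat Q(m-\cdot)}{\varphi(\theta)},
\]
with any initial value of norm one. By \eqref{eq:dual} and \eqref{eq:small}, Theorem \ref{th:state} applies to $\varphi$ with data $(m,f^*,0)$ and $d=0$. The reflection $\psi(s,\theta)=\varphi(m-s,t-\theta)$ therefore obeys
\begin{equation}\label{eq:psi}
\|\psi(\theta)\|\le2\mu^2\e^{\alpha(m+\theta-t)}\le2\mu^2\e^{\alpha(\ell-t)},\qquad 0\le\theta\le\min\{t,\eta\}.
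\end{equation}
It also solves the adjoint of \eqref{eq:E}, namely
\[
D\psi(s,\theta)=-\int_0^sf(r,s)\psi(r,\theta)\,dr,\qquad \psi(m,\theta)=-\ip{\hat Q}{\psi(\theta)} .
\]
Apply \eqref{eq:green} to $Z=E\psi$. The two terms containing $f$ cancel by Fubini's theorem, and what remains is
\[
\frac{d}{d\theta}\ip{E}{\psi}=g\ip{c}{\psi}-E(m^-,\theta)\big[\ip{\hat Q}{\psi}+\psi(m,\theta)\big]=g\ip{c}{\psi}.
\]
Integrating over $[0,t]$ and using \eqref{eq:psi}, we obtain
\[
|\ip{E(t)}{\psi(t)}|\le2\mu^2\e^{\alpha(\ell-t)}\big(1+\sqrt\eta\,\|c\|\big)\|E(0)\| .
\]
Since $\psi(t)$ is an arbitrary unit vector in $L^2(0,m)$, this bounds the norm of $E(t)$ on $(0,m)$.
\end{proof}

\subsection{Output feedback under approximate controller and observer gains}

We can now prove the main theorem. Let
\[
\Theta(t)=\|x(t)\|^2+\|v(t)\|^2+\|u(t)\|^2+\|\hat x(t)\|^2+\|\hat v(t)\|^2+\|\hat u(t)\|^2 .
\]

\begin{theorem}\label{th:output}
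Let Assumption \ref{ass} hold, and let $\varepsilon^*$ be given by \eqref{eq:const}. Suppose the gains have accuracy $\varepsilon\in(0,\varepsilon^*)$. Then, for all $L^2$ initial data, the solution of the closed loop \eqref{eq:plant}, \eqref{eq:obs}, \eqref{eq:U} satisfies
\begin{equation}\label{eq:main}
\Theta(t)\le W\e^{-2\alpha(t-2\ell)}\,\Theta(0)\quad\text{for all }t\ge0,\qquad
\alpha=\frac1\ell\ln\frac{\varepsilon^*}{\varepsilon}>0 .
\end{equation}
The constant $W$ depends only, and continuously, on $\tau$, $h$, $\|f\|_\infty$ and $\|c\|_\infty$.
\end{theorem}

\begin{proof}
The plant \eqref{eq:X} has boundary value $\ip{\hat k}{X}+d$, where $d=-\ip{\hat k}{E}$. By Theorem \ref{th:obs}, $|d(t)|\le\delta\e^{-\alpha t}$ with $\delta=C\e^{\alpha\ell}\|\hat k\|\,\|E(0)\|$. By \eqref{eq:small}, Theorem \ref{th:state} applies with $a=\ell$ and gives
\[
\|X(t)\|\le2\mu\,\e^{\alpha(2\ell-t)}\big(\mu\|X(0)\|+C\sqrt\ell\,\|\hat k\|\,\|E(0)\|\big).
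\]
Here $\|\hat k\|\le\sqrt\ell\,(\lambda\e^{\lambda\ell}+\varepsilon^*)$ by Lemma \ref{lem:kernel}. By \eqref{eq:norm} and $\hat X=X-E$, the quantity $\Theta$ is equivalent to $\|X\|^2+\|E\|^2$, with constants depending continuously on $h$ and $\eta$. The bounds on $X$ and $E$ now give \eqref{eq:main}.
\end{proof}

This is \cite[Theorem 8]{QZK}, with $W_2=W\e^{4\alpha\ell}$ and $\alpha_2=2\alpha$ in the notation used there.

\begin{rmk}
On a compact parameter set $\mathcal P$, the threshold $\varepsilon^*$ is bounded away from zero and $W$ is bounded. By Theorem \ref{th:approx}, one set of five DeepONets therefore stabilizes every plant in $\mathcal P$ at any prescribed rate. For exact gains we may let $\varepsilon\to0$ in \eqref{eq:main}, which gives $\Theta(t)=0$ for $t>2(1+\tau)$.
\end{rmk}

\section{An Explicit Example: Sharpness of the Decay Rate}\label{sec:example}

Take $f=0$ and $c=0$, so that all the exact gains vanish. For $0<\varepsilon<1/\ell$, choose $\hat K=\hat L=\hat J=\varepsilon$ and $\hat Q_1=\hat Q_2=0$. These gains have accuracy $\varepsilon$. The closed loop has the solution $X=\hat X=\e^{\beta(s-t)}$, where $\beta>0$ is determined by
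\[
\varepsilon\int_0^\ell\e^{\beta s}\,ds=1 .
\]
As $\varepsilon\to0$ we have $\beta\sim\ell^{-1}\ln(1/\varepsilon)$. So the leading term of the rate $\alpha$ in \eqref{eq:main} cannot be improved in general. At $\varepsilon=1/\ell$ the loop has nonzero constant solutions, so an accuracy threshold is necessary.

\section{Conclusion}

The delay-compensating controller is a delay-free backstepping controller on $[0,1+\tau]$, and the observer gain is the reflection of such a controller on $[0,1+h]$. An error in either gain feeds a small multiple of the state into the inflow of a transport equation, which retains that input for only one transit time. Stability under learned output feedback follows from two applications of the resulting estimate. Since $\varepsilon^*$ depends on the coefficients only through their supremum norms, it is conservative. Sharper thresholds for particular plants remain of practical interest.

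\appendix
\section{Solutions along Characteristics}

\begin{lemma}\label{lem:wp}
Let $f$ be bounded and Borel on $\Delta_a$, and let $b,w,X_0\in L^2(0,a)$. Let $p(s,t)$ and $d(t)$ be square integrable over bounded time intervals. Then
\[
DX=V_fX+b(s)X(a,t)+p,\qquad X(0,t)=\ip{w}{X(t)}+d(t),\qquad X(\cdot,0)=X_0
\]
has a unique solution with $X\in C([0,\infty);L^2(0,a))$ and $X(a,\cdot)\in L^2_{\mathrm{loc}}[0,\infty)$.
\end{lemma}

\begin{proof}
The problem $DY=\rho$, $Y(0,t)=\omega(t)$, $Y(\cdot,0)=Y_0$ is solved by integrating along characteristics. The solution is continuous in time with values in $L^2$, because translations are continuous in $L^2$. By Minkowski's inequality,
\[
\max\Big\{\sup_{t\le T}\|Y(t)\|,\ \|Y(a,\cdot)\|_{L^2(0,T)}\Big\}\le\|Y_0\|+\|\omega\|_{L^2(0,T)}+\int_0^T\|\rho(t)\|\,dt .
\]
Give $C([0,T];L^2(0,a))\times L^2(0,T)$ the maximum norm. Map $(X,y)$ to $(Y,Y(a,\cdot))$, where $\rho=V_fX+by+p$, $\omega=\ip{w}{X}+d$ and $Y_0=X_0$. This map has Lipschitz constant at most $T\|V_f\|+\sqrt T(\|b\|+\|w\|)$. It is thus a contraction for a small $T$ that does not depend on $X_0$, $p$ or $d$. Repeating the construction on successive intervals of length $T$ proves the lemma.
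\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BSK} L. Bhan, Y. Shi, M. Krstic, Neural operators for bypassing gain and control computations in PDE backstepping, \emph{IEEE Trans. Automat. Control} 69(8) (2024); arXiv:2302.14265.

\bibitem{CC} T. Chen, H. Chen, Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems, \emph{IEEE Trans. Neural Netw.} 6 (1995) 911--917.

\bibitem{Deng} B. Deng, Y. Shin, L. Lu, Z. Zhang, G. E. Karniadakis, Approximation rates of DeepONets for learning operators arising from advection--diffusion equations, \emph{Neural Networks} 153 (2022) 411--426.

\bibitem{DR} S. Dolecki, D. L. Russell, A general theory of observation and control, \emph{SIAM J. Control Optim.} 15 (1977) 185--220.

\bibitem{GPR} M. Gugat, V. Perrollaz, L. Rosier, Boundary stabilization of quasilinear hyperbolic systems of balance laws: exponential decay for small source terms, arXiv:1709.09893 (2017).

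\bibitem{KK} I. Karafyllis, M. Krstic, On the relation of delay equations to first-order hyperbolic partial differential equations, \emph{ESAIM Control Optim. Calc. Var.} 20 (2014) 894--923.

\bibitem{KL} I. Kmit, N. Lyul'ko, Perturbations of superstable linear hyperbolic systems, arXiv:1605.04703 (2016).

\bibitem{K26} M. Krstic, Approximate feedback linearization for a nonlinear hyperbolic PDE class. Part I: Volterra truncation; Part II: Neural operator, arXiv:2607.04361 and arXiv:2607.04362 (2026).

\bibitem{KBS} M. Krstic, L. Bhan, Y. Shi, Neural operators of backstepping controller and observer gain functions for reaction--diffusion PDEs, \emph{Automatica} 164 (2024) 111649.

\bibitem{KS} M. Krstic, A. Smyshlyaev, Backstepping boundary control for first-order hyperbolic PDEs and application to systems with actuator and sensor delays, \emph{Systems Control Lett.} 57 (2008) 750--758.

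\bibitem{Lu} L. Lu, P. Jin, G. Pang, Z. Zhang, G. E. Karniadakis, Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators, \emph{Nature Machine Intelligence} 3 (2021) 218--229.

\bibitem{QDK} J. Qi, S. Dubljevic, W. Kong, Output feedback compensation to state and measurement delays for a first-order hyperbolic PIDE with recycle, \emph{Automatica} 128 (2021) 109565.

\bibitem{QZK} J. Qi, J. Zhang, M. Krstic, Neural operators for PDE backstepping control of first-order hyperbolic PIDE with recycle and delay, \emph{Systems Control Lett.} 185 (2024) 105714; arXiv:2307.11436. Theorem numbers refer to the arXiv text.

\bibitem{SK} A. Smyshlyaev, M. Krstic, Backstepping observers for a class of parabolic PDEs, \emph{Systems Control Lett.} 54 (2005) 613--625.

\bibitem{VK} R. Vazquez, M. Krstic, Gain-only neural operators for PDE backstepping, arXiv:2403.19344 (2024).

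\bibitem{ZQ} S. Zhong, J. Qi, Stabilization of first-order partial integro-differential equations with concurrent input and state delays, arXiv:2608.02851 (2026).

\end{thebibliography}
\end{document}
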